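# Tight Noise Thresholds for Strategyproof Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In strategyproof (SP) classification with shared inputs, self-interested agents label a common dataset, and a randomized mechanism selects a classifier without using payments. A random dictator has risk at most three times the optimal risk $\eta$. Once $\eta\ge\frac16$, this guarantee is no better than guessing. We ask how large $\eta$ can be before truthful learning breaks down, for concept classes closed under negation. We measure a mechanism by its *edge*, which is one minus twice its risk.

We prove two impossibility results for decision stumps, with suitable numbers of features and agents, and with repeated data points that an agent may label differently. For $\eta\le\frac14$, no SP mechanism guarantees an edge above $(1-2\eta)(1-4\eta)$. For $\eta<\frac13$, no SP mechanism with a finite approximation ratio guarantees an edge above $(1-2\eta)(1-5\eta)/(1-\eta)$, and the random dictator attains this bound. We then construct an SP mechanism that obtains a third of the first bound whenever $\eta\le\frac14$, for all classes closed under negation and all agent weights. Thus the worst-case threshold for beating a guess is exactly $\frac15$ if a finite ratio is required, and exactly $\frac14$ otherwise.

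**Keywords:** Mechanism design, Classification, Weak learning

## 1. INTRODUCTION

Mechanisms without money are usually compared by their worst-case approximation ratio [15]. For binary classification with shared inputs, Meir, Almagor, Michaely and Rosenschein [11] identified $3-\frac2n$ as the best ratio of an SP mechanism for $n$ agents. They concluded that a truthful learner has to let a randomly chosen agent dictate the classifier.

A ratio gives great importance to instances whose optimal risk is close to zero. In particular, any finite ratio forces a perfect outcome when all agents agree with one classifier. We show that this requirement is costly when agents disagree substantially, and we determine how much more disagreement can be tolerated without it.

### 1.1 Motivation

The least we can ask of a learner is to beat a random guess, whose risk is $\frac12$. This is the goal of *weak learning* [16]. If the concept class contains the negation of each of its classifiers, and incentives are ignored, this goal can be met whenever the optimal risk is below $\frac12$. We call the optimal risk the *noise level*, although it may reflect honest differences of opinion.

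**An example.** Four experts label five records. Expert $i$ considers record $i$ negative and all others positive. The class contains the all-positive classifier $c_0$, the classifiers $c_1,\dots,c_4$, where $c_i$ is negative exactly on records $i$ and $5$, and all their negations.

The risk of $c_0$ is $\frac15$. Expert $i$ likes $c_i$ as much as $c_0$, and strictly prefers it if record 5 is slightly less frequent than the others. Yet the risk of $c_i$, averaged over the experts, is $\frac12$. So every dictator is as bad as a guess.

We will see that, when records are repeated, every SP mechanism with a finite approximation ratio fails here. Another SP mechanism succeeds.

### 1.2 Related Work

**Strategyproof classification.** The model is due to Meir, Procaccia and Rosenschein [12, 13, 14]. They proved a tight randomized ratio of 2 for two constant classifiers. For general classes they proved an upper bound of 3, or $3-\frac2n$ for equal weights. The matching lower bound, and an upper bound of $3-\frac2n$ for all weights, appear in [11]. That lower bound uses nearly noiseless instances, so it does not constrain a mechanism designed for a given noise level. Recent work treats learning with advice [1] and tight ratios for linear regression [9]. We know of no guarantee for general classes that beats guessing, for arbitrarily many agents, at any noise level above $\frac16$.

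**Cardinal voting.** Hylland [10] showed that, with at least three candidates and unrestricted utilities, unanimous SP rules are random dictatorships; see also [4]. Without unanimity, an agent may be allowed to choose from a menu of lotteries [2, 5, 7]. Filos-Ratsikas and Miltersen [6] used such a menu to improve on ordinal mechanisms. Our mechanism is of this general type, and the new part is the menu and its analysis.

Chen and Wang [3] study unanimous rules on strictly convex bodies. They shift one agent's report along another's, and show that certain mixed derivatives vanish. Our Lemmas 4 and 5 are discrete relatives of these two steps, and do not assume unanimity.

**A correction.** Lemma 8 of [11] asserts that, in the three-classifier setting used there, an SP mechanism depends only on the agents' rankings. This is false as stated. Letting agent 1 choose between $c_{\mathrm y}$ and an even lottery over $c_{\mathrm x},c_{\mathrm z}$ is SP, and with normalized risks $(0,\alpha,1)$ her choice depends on $\alpha$. We do not use that lemma. The bound $3-\frac2n$ itself is correct, and also follows from the case $\ell=1$ of our Theorem 2.

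### 1.3 Our Contribution

The table shows the best worst-case edge at noise level $\eta$. The worst case is over classes closed under negation and over sets of agents. The impossibility results use instances whose noise level is arbitrarily close to $\eta$.

| Mechanisms | Range | Attainable edge | No guarantee above | Threshold |
|---|---|---|---|---|
| SP with finite ratio | $\eta<\frac13$ | $\frac{(1-2\eta)(1-5\eta)}{1-\eta}$ (Thm. 8) | the same (Thm. 7) | $\frac15$ |
| All SP | $\eta\le\frac14$ | $\frac13(1-2\eta)(1-4\eta)$ (Thm. 9) | $(1-2\eta)(1-4\eta)$ (Thm. 2) | $\frac14$ |

The first row and both thresholds are tight. The edge in the second row is determined within a factor of three. Our guarantee there does not depend on the size or dimension of the class, the number of data points, or the number of agents.

We also find the exact threshold of SP mechanisms for every weight vector and every class closed under negation (Theorem 12). The positive edge in that result may depend on the class and the data.

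## 2. MODEL AND NOTATIONS

### 2.1 Classification

**Classifiers.** A concept class $\mathcal C$ is a nonempty set of functions from a finite input space to $\{-1,1\}$. It is *symmetric* if $c\in\mathcal C$ implies $-c\in\mathcal C$. The class of *decision stumps* on $\{-1,1\}^d$ is $\mathcal C_d=\{\pm c_1,\dots,\pm c_d\}$, where $c_b$ returns feature $b$.

An instance $S$ has a public list $X$ of $k$ data points and a set $I$ of $n\ge2$ agents. The agents have public weights $w_i>0$ that sum to 1, and private labels $y_i\in\{-1,1\}^k$. As in the lower bound of [11], an input point may occur several times, and an agent may label its copies differently.

We equip $\mathbb R^k$ with the inner product $\langle a,b\rangle=\frac1k\sum_t a_tb_t$ and its norm $\|\cdot\|$. Labelings and classifiers are then unit vectors. We identify a lottery over $\mathcal C$ with its mean $p\in P=\operatorname{conv}\mathcal C$. Writing $\mu=\sum_iw_iy_i$, the private and global risks are
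$$\mathbf R_i(p)=\tfrac12(1-\langle y_i,p\rangle),\qquad \mathbf R_I(p)=\tfrac12(1-\langle\mu,p\rangle).$$

The *edge* of $p$ is $\langle\mu,p\rangle$. We denote an optimal classifier by $c^*$, and the noise level by $\eta(S)=\mathbf R_I(c^*)$. In a symmetric class, *guessing* means playing an even lottery over some $c$ and $-c$. It has mean $0$ and edge $0$.

**Mechanisms.** A mechanism maps instances to lotteries. It is SP if no agent can lower her expected private risk by misreporting her labels. It has a *finite approximation ratio* if its risk is at most $L\cdot\eta(S)$ for some constant $L$. The *weighted random dictator* (WRD) returns a favorite classifier of agent $i$ with probability $w_i$, and is SP [13].

A *fractional labeling* of $X$ is a vector $\varphi\in([-1,1]\cap\mathbb Q)^k$. We *realize* it by repeating each data point $N$ times and labeling the first $N(1+\varphi_t)/2$ copies of point $t$ positive. This is possible for $N=r!$ and all large $r$, and it preserves inner products with classifiers.

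### 2.2 Cardinal Voting

A *rule* in dimension $d$ is a bounded map $f:(\mathbb Q^d)^n\to\mathbb R^d$ such that
$$u_i\cdot f(\mathbf u)\ge u_i\cdot f(u_i',\mathbf u_{-i})$$
for every profile $\mathbf u$, agent $i$ and type $u_i'$. The dot denotes the standard inner product, and $e_b$ denotes a coordinate vector.

Averages of rules are rules. Since the domain is countable, every uniformly bounded sequence of rules has a subsequence that converges pointwise to a rule.

Fix all types but one. The two incentive constraints between $u$ and $u'$ give
$$0\le u\cdot\big(f(u)-f(u')\big)\le(u'-u)\cdot\big(f(u')-f(u)\big).\tag{1}$$
In particular, moving a type in direction $z$ cannot decrease $z\cdot f$. We call this *monotonicity*. Also, replacing a type $u$ by a positive multiple leaves $u\cdot f$ unchanged.

Let $G(v)=v\cdot f(v)$. For rational $s>0$,
$$G(v+sz)-G(v)=\int_0^s z\cdot f(v+tz)\,dt.\tag{2}$$
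The integrand is monotone, and the integral is a limit of Riemann sums over rational points. Equation (2) holds because $G(v')-G(v)$ lies between $(v'-v)\cdot f(v)$ and $(v'-v)\cdot f(v')$.

To handle ties, fix $e\in\mathbb Q^d$ and write $\mathbf u+te$ for the profile in which every type is shifted by $te$. Let $f^e$ be a pointwise limit of $f(\mathbf u+te)$ along a sequence of rationals $t\downarrow0$. Then $f^e$ is a rule, and monotonicity gives
$$e\cdot f^e(\mathbf u)=\inf_{t>0}\,e\cdot f(\mathbf u+te).\tag{3}$$
The function $e\cdot f^e$ is right-continuous when a single type moves in direction $e$. Indeed, after a move by $se$ its value lies between $e\cdot f^e(\mathbf u)$ and $e\cdot f(\mathbf u+2se)$.

Now suppose that $c_1,\dots,c_d$ are linearly independent on $X$. Every outcome for $\mathcal C_d$ has a unique form $\sum_bq_bc_b$, and $\sum_b|q_b|\le1$. The *type* of a fractional labeling $\varphi$ is $(\langle\varphi,c_b\rangle)_{b\le d}$. By independence, for each $u\in\mathbb Q^d$ we can choose a fractional labeling $\varphi_i(u)$ whose type is a positive multiple of $u$.

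**LEMMA 1 (REDUCTION).** *Fix such choices and an SP mechanism for $\mathcal C_d$. There is a rule $f$ such that each $f(\mathbf u)$ is a limit of the coefficient vectors $q$ returned on realizations of $(\varphi_i(u_i))_{i\in I}$.*

*Proof.* Take a subsequence of $N=r!$ along which these vectors converge at each of the countably many profiles. An agent with labeling $\varphi_i(u_i)$ ranks outcomes by $u_i\cdot q$. Hence each incentive constraint holds for large $N$, and also in the limit. □

## 3. RESULTS

### 3.1 Arbitrary SP Mechanisms

Our first bound assumes nothing about performance on noiseless instances.

**THEOREM 2.** *Let $n,\ell$ be integers with $1\le\ell\le n/2$, let $\eta=\frac{\ell}{2n}$, and let $\epsilon>0$. There is a $d$ such that every SP mechanism for $\mathcal C_d$ has edge at most*
$$(1-2\eta)(1-4\eta)+\epsilon$$
*on some finite instance with $n$ equally weighted agents and $\eta\le\eta(S)\le\eta+\epsilon$.*

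In terms of risk, the bound is $(3-4\eta)\eta$, up to $\epsilon$. The proof has four steps:

1. Symmetrize the mechanism and let the number of features grow.
2. Show that a classifier is not selected when all agents agree that many others matter more.
3. Deduce that the agents' effects on that classifier are additive.
4. Conclude that an almost indifferent minority has its full share of influence.

*Proof of Theorem 2.* Put $\alpha=\ell/n$ and fix a rational $0<\delta\le\min\{\epsilon,\frac12\}$. Let $d=2m+1$, and let $X$ list all of $\{-1,1\}^d$. Then $c_1,\dots,c_d$ are orthonormal.

For $c\in\mathcal C_d$ and a set $T$ of $\ell$ agents, let $S(c,T)$ assign the fractional labeling $-\delta c$ to the agents in $T$, and $c$ to the others. Then $\mu=(1-\alpha-\alpha\delta)c$, and the noise level is $(1+\delta)\eta$.

Since $\alpha=2\eta$, it suffices to show that for large $m$, every SP mechanism returns an outcome $p$ with
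$$\langle c,p\rangle\le1-2\alpha+\epsilon\tag{4}$$
on some realization of some $S(c,T)$. Assume that this fails for infinitely many $m$.

For $\mathbf s\in\{-1,1\}^n$, write $\mathbf se_1$ for the profile $(s_1e_1,\dots,s_ne_1)$.

**LEMMA 3 (SYMMETRIZATION).** *Under this assumption there is a rule $F$ in dimension 3, with all coordinates in $[-1,1]$, such that:*

*(a) $F_1=0$ whenever all types lie in the same cone $U_{\sigma,b}=\{v:\sigma v_b>|v_1|\}$, where $\sigma=\pm1$ and $b\in\{2,3\}$;*

*(b) $F_1(\mathbf se_1)-F_1(-\mathbf se_1)\ge2(1-2\alpha+\epsilon)$ whenever $\mathbf s$ has exactly $\ell$ negative entries.*

*Proof.* Take a mechanism for which (4) always fails. Replacing $-\delta c$ by $-c$, one agent at a time, does not change $\langle c,p\rangle$, because both labelings induce the same preferences.

Apply Lemma 1 with $\varphi_i(u)=\sum_bu_bc_b/\sum_b|u_b|$ and $\varphi_i(0)=0$. The resulting rule satisfies
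$$\sigma f_b(\sigma\mathbf se_b)\ge1-2\alpha+\epsilon$$
for every $b$, both signs $\sigma$, and every $\mathbf s$ as in (b). Replace $f$ by the average of $A^{-1}f(Au_1,\dots,Au_n)$ over all signed permutation matrices $A$. This preserves the inequality and the bound $\sum_b|f_b|\le1$, and it makes $f$ commute with every such $A$.

Let $J$ map $(v_1,v_2,v_3)$ to the vector consisting of $v_1$, then $m$ copies of $v_2$, then $m$ copies of $v_3$. Apply $J$ to each type, then $f$, then $J^{\mathsf T}$. This defines a rule $F^{(m)}$ in dimension 3 that satisfies (b).

Suppose all types lie in $U_{\sigma,b}$. Raise the first coordinate of each type $v$ to $\sigma v_b$. By monotonicity, $f_1$ does not decrease. For each of the $m$ coordinates $a$ holding a copy of $v_b$, the new profile is fixed by the map $(u_1,u_a)\mapsto(\sigma u_a,\sigma u_1)$ on coordinates. Hence $f_1=\sigma f_a$ for all these $a$, which gives $|f_1|\le\frac1{m+1}$ at the new profile.

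Lowering the first coordinate to $-\sigma v_b$ gives the opposite comparison. Thus $|F^{(m)}_1|\le\frac1{m+1}$ at the original profile. Let $F$ be a subsequential limit as $m\to\infty$. □

The next two lemmas hold for all rules and are proved in the Appendix. The first extends information about profiles where agents broadly agree to arbitrary reports of the other agents.

**LEMMA 4 (PROPAGATION).** *Let $f$ be a rule, $e\in\mathbb Q^d$, and $U\subseteq\mathbb R^d$ an open convex cone. Suppose that $e\cdot f$ is constant on the profiles in $U^n$. Then for every $i$ and every $\mathbf u_{-i}$, the value $e\cdot f^e(u_i,\mathbf u_{-i})$ is the same for all types $u_i\in U$.*

**LEMMA 5 (SEPARATION).** *Let $g$ be a rule with all but two types fixed. Let $e,z\in\mathbb Q^d$ and $\sigma,\tau\in\{-1,1\}$, and put*
$$H(a,b)=e\cdot g\big(\sigma(ae+z),\ \tau(be-z)\big).$$
*Then $H(L,L)-H(L,\frac12)-H(\frac12,L)+H(\frac12,\frac12)=0$ for every rational $L>\frac12$.*

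**LEMMA 6 (ADDITIVITY).** *There are reals $\gamma_0,\dots,\gamma_n$ such that $F_1(\mathbf se_1)=\gamma_0+\sum_i\gamma_is_i$ for all $\mathbf s\in\{-1,1\}^n$.*

*Proof.* Let $g=F^{e_1}$, and let $\Omega$ be the union of the four cones in Lemma 3. Each cone with $b=2$ meets each cone with $b=3$. By Lemma 4, moving one type within $\Omega$ therefore never changes $g_1$.

For $\mathbf s\in\{-1,0,1\}^n$, let $V(\mathbf s)$ be the value of $g_1$ when agent $i$ reports $s_ie_1$ if $s_i\neq0$, and a type in $\Omega$ if $s_i=0$.

Apply Lemma 5 to any two agents, with $e=e_1$ and $z=e_2$. The types with parameter $\frac12$ lie in $\Omega$. Replacing a type $\sigma(Le_1\pm e_2)$ by $\sigma e_1$ changes $g_1$ by at most $2/L$, by the incentive constraints between these two types. Letting $L\to\infty$ gives
$$V(\sigma,\tau,\cdot)-V(0,\tau,\cdot)=V(\sigma,0,\cdot)-V(0,0,\cdot).$$
So the effect of changing one argument of $V$ does not depend on any other argument. Hence $V$ is a sum of functions of one argument each, and is affine on $\{-1,1\}^n$.

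Finally, shifting $\pm e_1$ by $te_1$ with $0<t<1$ only rescales it. Thus $V(\mathbf s)=F_1(\mathbf se_1)$ on $\{-1,1\}^n$. □

Comparing the two constant sign vectors shows that $\sum_{i\ge1}\gamma_i\le1$. Now average over all $\mathbf s$ with exactly $\ell$ negative entries. The average of $F_1(\mathbf se_1)-F_1(-\mathbf se_1)$ is
$$2(1-2\alpha)\sum_{i\ge1}\gamma_i\le2(1-2\alpha),$$
which contradicts Lemma 3(b). ■

### 3.2 Mechanisms with a Finite Approximation Ratio

A mechanism with a finite ratio has risk zero whenever $\eta(S)=0$. This property alone leads to a stronger bound. The example of Section 1.1 is the case $n=4$, $\ell=1$.

**THEOREM 7.** *Let $n,\ell$ be integers with $1\le\ell<n/2$, let $\eta=\frac{\ell}{n+\ell}$, and let $\epsilon>0$. Every SP mechanism for $\mathcal C_{n+1}$ with a finite approximation ratio has edge at most*
$$\frac{(1-2\eta)(1-5\eta)}{1-\eta}+\epsilon$$
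*on some finite instance with $n$ equally weighted agents and $\eta\le\eta(S)\le\eta+\epsilon$.*

*Proof.* Number the features $0,\dots,n$. Put $\alpha=\ell/n=\eta/(1-\eta)$, and take a rational $0<\beta<\eta$. Feature 0 is positive on all the data, which has two parts.

- A fraction $\beta$ consists of the point where features $1,\dots,n$ are all negative. Every agent labels it positive.
- The rest is spread evenly over the points where exactly $\ell$ of these features are negative. Agent $i$ labels these points by $c_i$.

The features are linearly independent on this data. A relation $\sum_ba_bc_b=0$ on the second part forces $a_1=\dots=a_n=a$ and $a_0=-(n-2\ell)a$. The first part forces $a_0=na$, so all coefficients vanish.

On the second part, two distinct features $i,j\ge1$ disagree with frequency $\kappa=\frac{2\ell(n-\ell)}{n(n-1)}$. Since $2\ell\le n-1$, we have $0<\kappa\le1-\alpha$. The private risks of agent $i$ are as follows, where $j\notin\{0,i\}$.

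| $c_i$ | $c_0$ | $c_j$ | $-c_j$ | $-c_i$ and $-c_0$ |
|---|---|---|---|---|
| $\beta$ | $(1-\beta)\alpha$ | $\beta+(1-\beta)\kappa$ | $(1-\beta)(1-\kappa)$ | above $\frac12$ |

As $\beta<(1-\beta)\alpha$, her unique favorite is $c_i$. Averaging over agents shows that $c^*=c_0$, that $\eta(S)=(1-\beta)\alpha$, and that
$$\mathbf R_I(c_i)=\beta+2(1-\beta)\alpha(1-\alpha)\qquad(1\le i\le n).\tag{5}$$

Apply Lemma 1, choosing $\varphi_i$ so that each classifier, and the labeling $y_i$ above, represents its own type. These types are distinct, so the choice is possible. Let
$$U_b=\{u:u_b>|u_a|\text{ for all }a\ne b\}.$$
When everyone labels by $c_b$, the finite ratio forces $f=e_b$. Now move the agents one at a time to arbitrary types in $U_b$. Each can keep her unique best outcome $e_b$ by repeating her previous report. Hence $f=e_b$ on $U_b^n$.

By Lemma 4, for each coordinate vector $e$, the function $e\cdot f^e$ is constant on every product $U_{b_1}\times\dots\times U_{b_n}$. By (3) and monotonicity,
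$$e\cdot f^e(\mathbf u-te)\le e\cdot f(\mathbf u)\le e\cdot f^e(\mathbf u)\qquad(t>0).$$
The product is open, so $f$ itself is constant on it.

Let $\Delta$ be the change in $f$ when one agent moves from $U_b$ to $U_{b'}$, and the others stay in their cones. Strategyproofness gives $u\cdot\Delta\le0$ on $U_b$ and $u\cdot\Delta\ge0$ on $U_{b'}$. The closures of both cones contain $e_b+e_{b'}\pm e_a$ for every $a\notin\{b,b'\}$. Therefore $\Delta_a=0$ for these $a$, and $\Delta_b+\Delta_{b'}=0$.

Start from $U_1^n$ and move each agent $i\ge2$ to $U_i$. Throughout, $f_0=0$ and $\sum_bf_b=1$. The limiting outcome on our instance is thus an affine combination of $c_1,\dots,c_n$, and its risk is (5).

As $\beta\uparrow\eta$, the noise level decreases to $\eta$, and (5) tends to $3\eta-\frac{2\eta^2}{1-\eta}$. This risk corresponds to the stated edge. ■

The bound is tight, as a finer analysis of WRD shows. The proof is in the Appendix.

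**THEOREM 8.** *For every class and all weights, if $\eta=\eta(S)\le\frac13$, then WRD has risk at most $3\eta-\frac{2\eta^2}{1-\eta}$. Equivalently, its edge is at least $\frac{(1-2\eta)(1-5\eta)}{1-\eta}$.*

### 3.3 Beyond One Fifth

In the last construction, each agent likes $c^*$ almost as much as her favorite, but has no reason to give it any probability. We supply a reason by following her choice more often when she spreads it over dissimilar classifiers. For $q\in P$, let
$$\pi(q)=\frac1{\sqrt{1+8\|q\|^2}}\in\Big[\frac13,1\Big].$$

- The *diversified dictator* (DD) mechanism selects agent $i$ with probability $w_i$, and finds $q_i\in P$ maximizing $\pi(q)\langle y_i,q\rangle$. It plays the lottery $q_i$ with probability $\pi(q_i)$, and guesses otherwise.

**THEOREM 9.** *For every symmetric class and all weights, DD is SP. If $\eta=\eta(S)\le\frac14$, its edge is at least $\frac13(1-2\eta)(1-4\eta)$.*

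*Proof.* An agent's report matters only when she is selected. A truthful report then gives her the best outcome in the fixed menu $\{\pi(q)q:q\in P\}$. Hence DD is SP.

Define
$$\pi_i=\pi(q_i),\qquad g_i=3\pi_iq_i,\qquad h_i=\langle y_i,g_i\rangle,\qquad\lambda_i=\tfrac89h_i.$$
Then
$$\pi_i^2+\tfrac89\|g_i\|^2=1,\qquad\|g_i\|\le1,\qquad0\le h_i\le1.\tag{6}$$
A bar denotes a weighted average over agents. The outcome of DD is $\bar g/3$.

We first split $y_i$ into a multiple of $g_i$ and a part that has small correlation with every classifier. This is in the spirit of weak regularity decompositions [8].

**LEMMA 10 (RESIDUAL).** *The vector $r_i=y_i-\lambda_ig_i$ satisfies $|\langle r_i,q\rangle|\le\frac13h_i\pi_i$ for all $q\in P$.*

*Proof.* By the choice of $q_i$, we have $\langle y_i,q\rangle\le\frac{h_i}3\sqrt{1+8\|q\|^2}$ on $P$, with equality at $q_i$. Differentiating from $q_i$ towards $q$ gives $\langle y_i,q-q_i\rangle\le\lambda_i\langle g_i,q-q_i\rangle$. Thus, by (6),
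$$\langle r_i,q\rangle\le\langle r_i,q_i\rangle=\frac{h_i-\lambda_i\|g_i\|^2}{3\pi_i}=\frac{h_i\pi_i}3.$$
The same holds for $-q$, since $P=-P$. □

Write $g_i=a_ic^*+G_i$ and $y_i=t_ic^*+Y_i$, where $G_i$ and $Y_i$ are orthogonal to $c^*$. Lemma 10 and (6) give
$$t_i\le\lambda_ia_i+\tfrac13h_i\pi_i,\qquad\pi_i\le\tfrac12(1+\pi_i^2)=1-\tfrac49\|g_i\|^2.\tag{7}$$
Since $G_j=3\pi_jq_j-a_jc^*$, we also have
$$|\langle r_i,G_j\rangle|\le h_i\pi_i\big(\pi_j+\tfrac13|a_j|\big)\le h_i\pi_i\big(1-\tfrac49a_j^2+\tfrac13|a_j|\big)\le\tfrac{17}{16}h_i\pi_i.$$

We use this estimate only for agents with small $\lambda_i$. Set
$$(Z_i,E_i)=\begin{cases}(Y_i,\ 0)&\text{if }\lambda_i\ge\frac14,\\[2pt](\lambda_iG_i,\ \frac{17}{16}h_i\pi_i)&\text{if }\lambda_i<\frac14.\end{cases}$$
In both cases $\langle Y_i,G_j\rangle\ge\langle Z_i,G_j\rangle-E_i$ for all $j$. The next lemma is an elementary consequence of (6) and (7), and is verified in the Appendix.

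**LEMMA 11.** *For every agent, $\|Z_i-G_i\|^2+4E_i\le2(1+a_i-2t_i)$.*

Let $\rho=\bar t=1-2\eta\ge\frac12$ and $\xi=1+\bar a-2\rho$. By Lemma 11 and the convexity of the squared norm,
$$0\le\|\bar Z-\bar G\|^2+4\bar E\le2\xi.$$
Therefore
$$\begin{aligned}
\langle\mu,\bar g\rangle&\ge\rho\bar a+\langle\bar Z,\bar G\rangle-\bar E\\
&\ge\rho\bar a-\tfrac14\|\bar Z-\bar G\|^2-\bar E\\
&\ge\rho(2\rho-1+\xi)-\tfrac12\xi\\
&\ge\rho(2\rho-1)=(1-2\eta)(1-4\eta).
\end{aligned}$$
Dividing by 3 completes the proof. ■

### 3.4 The Threshold for Weighted Agents

If we ask only for a positive edge, the threshold can be found exactly for all weights. Write $w(T)=\sum_{i\in T}w_i$, and let
$$\omega=\max\{w(T):T\subseteq I,\ w(T)\le\tfrac12\},\qquad\theta_{\mathbf w}=\frac{1-\omega}2.$$
Note that $\omega>0$. For equal weights, $\theta_{\mathbf w}$ is $\frac14$ when $n$ is even, and $\frac14+\frac1{4n}$ when $n$ is odd.

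**THEOREM 12.** *Fix a symmetric class and weights $\mathbf w$. Some SP mechanism has a positive edge whenever $\eta(S)<\theta_{\mathbf w}$. For every $\epsilon>0$, every SP mechanism has edge at most zero on some instance with $\eta(S)\le\theta_{\mathbf w}+\epsilon$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of $P$. Within this span, $P$ contains a ball of some radius $r>0$ around $0$. Select agent $i$ with probability $w_i$ and return her favorite point of the ball, namely $r\Pi y_i/\|\Pi y_i\|$, or $0$ if $\Pi y_i=0$. This mechanism is SP.

Suppose $\eta(S)<\theta_{\mathbf w}$. Then $\|\Pi\mu\|\ge\langle\mu,c^*\rangle>\omega$. Put $z_i=\langle y_i,\Pi\mu\rangle/\|\Pi\mu\|$ and $T=\{i:z_i>0\}$. We have
$$w(T)\ge\sum_{i\in T}w_iz_i\ge\|\Pi\mu\|>\omega.$$
So $w(T)>\frac12$, and hence $w(I\setminus T)\le\omega$. Since $|z_i|\le\|\Pi y_i\|\le1$, the edge is at least
$$r\|\Pi\mu\|\Big(\sum_{i\in T}w_iz_i-w(I\setminus T)\Big)>0.$$

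For the converse we adapt the two-classifier argument of [12]. Use many copies of a single input point, so that outcomes and fractional labelings are numbers in $[-1,1]$. Take $T$ with $w(T)=\omega$. By strategyproofness, the outcome $p$ is the same whenever all labelings in $T$ are positive and all others are negative.

If $p\le0$, assign $1$ to the agents in $T$ and $-\delta$ to the rest. If $p>0$, assign $\delta$ to the agents in $T$ and $-1$ to the rest. For small rational $\delta>0$, both cases give $\mu p\le0$ and $|\mu|\ge\omega-\delta$. Thus $\eta(S)\le\theta_{\mathbf w}+\delta/2$. ■

## 4. DISCUSSION

Our results show how far the case for dictators extends. Among SP mechanisms with a finite approximation ratio, WRD is worst-case optimal at every noise level below $\frac13$. Dropping that requirement cannot reduce the factor 3 as the noise tends to zero.

Between $\frac15$ and $\frac14$, however, the requirement matters. There are symmetric classes on which every SP mechanism with a finite ratio can be strictly worse than guessing, whereas DD is always strictly better. The price is that DD makes errors on noiseless data. Theorem 7 shows that such errors are unavoidable.

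**Future research.** We have not closed the factor of three between Theorems 2 and 9. Our analysis of DD also relies on closure under negation, and we do not know the threshold for classes that merely allow a random guess. Finally, Theorem 2 needs many features, so particular low-dimensional classes may allow a larger edge. By Theorem 12, no symmetric class allows a larger threshold.

## APPENDIX

*Proof of Lemma 4.* Let $g=f^e$. We use induction on the number of agents other than $i$ whose types lie outside $U$. If there are none, the claim holds because $U$ is open.

Otherwise, choose such an agent $j$, with type $v$, and fix the remaining types. Write $g(a,b)$ for the outcome when $i$ reports $a$ and $j$ reports $b$, and put $G(a,b)=b\cdot g(a,b)$. By induction, if $b\in U$, then $e\cdot g(a,b)$ is the same for all $a\in U$.

Fix types $u,u'\in U$ and a rational $0<\delta\le1$. Since $U$ is an open convex cone, there is a rational $s>0$ such that $v+te+sa\in U$ for all $t\in[0,1]$ and all $a$ on the segment $[u,u']$. For a positive integer $N$, set
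$$a_r=u+\tfrac rN(u'-u),\qquad D_r(b)=G(a_{r+1},b)-G(a_r,b).$$
By (2) and the induction hypothesis,
$$D_r(v+\delta e+sa_r)=D_r(v+sa_r)\qquad(0\le r<N).\tag{8}$$

For any type $b$ and rational $t\ge0$, apply (1) to agent $i$ and then monotonicity to agent $j$:
$$\begin{aligned}
0&\le a_r\cdot\big[g(a_r,b+ta_r)-g(a_{r+1},b+ta_r)\big]\\
&\le\tfrac1N(u'-u)\cdot\big[g(a_{r+1},b+ta_r)-g(a_r,b+ta_r)\big]\\
&\le\tfrac1N(u'-u)\cdot\big[g(a_{r+1},b+ta_{r+1})-g(a_r,b+ta_r)\big].
\end{aligned}$$
Summed over $r$, the last line telescopes to $O(1/N)$, uniformly in $t$. By (2), the integral of the first line over $[0,s]$ is $D_r(b)-D_r(b+sa_r)$. Hence
$$G(u',b)-G(u,b)=\sum_rD_r(b)=\sum_rD_r(b+sa_r)+O(1/N).$$

Use this for $b=v$ and for $b=v+\delta e$, apply (8), and let $N\to\infty$. We obtain
$$G(u',v+\delta e)-G(u',v)=G(u,v+\delta e)-G(u,v).$$
Divide by $\delta$ and let $\delta\downarrow0$. By (2) and right-continuity, $e\cdot g(u',v)=e\cdot g(u,v)$. □

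*Proof of Lemma 5.* Divide $[\frac12,L]$ into $N$ steps of length $\delta$, with endpoints $a_0,\dots,a_N$. Put $u_r=\sigma(a_re+z)$, $v_s=\tau(a_se-z)$ and $g_{r,s}=g(u_r,v_s)$. Let
$$\Delta_{r,s}=g_{r+1,s+1}-g_{r+1,s}-g_{r,s+1}+g_{r,s}.$$
Since $\sigma u_r+\tau v_s=(a_r+a_s)e$, the expression in the lemma equals
$$\sum_{r,s<N}e\cdot\Delta_{r,s}=\sigma\sum_{r,s<N}\frac{u_r\cdot\Delta_{r,s}}{a_r+a_s}+\tau\sum_{r,s<N}\frac{v_s\cdot\Delta_{r,s}}{a_r+a_s}.\tag{9}$$

Let $B_{r,s}=u_r\cdot(g_{r,s}-g_{r+1,s})$. By (1),
$$0\le B_{r,s}\le\delta\sigma\,e\cdot(g_{r+1,s}-g_{r,s}).$$
Thus $\sum_rB_{r,s}=O(\delta)$, uniformly in $s$.

We have $u_r\cdot\Delta_{r,s}=B_{r,s}-B_{r,s+1}$. The coefficients $1/(a_r+a_s)$ are at most 1, and change by at most $\delta$ between consecutive values of $s$. Summation by parts in $s$ bounds the absolute value of the first sum on the right of (9) by
$$\sum_r\Big(B_{r,0}+B_{r,N}+\delta\sum_{0<s<N}B_{r,s}\Big)=O(\delta+N\delta^2)=O(\delta).$$
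Exchanging the two agents gives the same bound for the second sum. Let $N\to\infty$. □

*Proof of Theorem 8.* Let $\hat c_i$ be the favorite classifier used for agent $i$. At each data point, let $A_i\in\{0,1\}$ indicate that $y_i$ differs from $c^*$, and let $B_i\in\{0,1\}$ indicate that $\hat c_i$ does. Put $m=\sum_iw_iA_i$, and write $\mathbb E$ for the average over data points. Then
$$\mathbb Em=\eta,\qquad\mathbf R_I(\hat c_i)-\eta=\mathbb E[B_i(1-2m)],\qquad\mathbb E[B_i(1-2A_i)]\le0.$$
The last inequality holds because agent $i$ weakly prefers $\hat c_i$ to $c^*$.

Let $z=\frac\eta{1-\eta}\le\frac12$ and $\lambda=1-2z^2>0$. The risk of WRD exceeds $\eta$ by at most
$$\mathbb E\sum_iw_iB_i\big(1-2m-\lambda(1-2A_i)\big)\le\mathbb E\big[m(1-2m+\lambda)_++(1-m)(1-2m-\lambda)_+\big].$$
The last bracket equals one of $0$, $m(1+\lambda-2m)$ and $(1-\lambda)(1-2m)$. Each of these is at most the affine function
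$$K(m)=2z^2+(2-4z-2z^2)m.$$
Indeed, the respective differences are $2z^2(1-m)+(2-4z)m$, $\;2(m-z)^2$ and $2(1-z)^2m$, all of which are nonnegative. The excess risk is therefore at most $K(\eta)=2\eta-2z\eta$. ■

*Proof of Lemma 11.* We omit the index $i$ and write $b=\|g\|$, so that $|a|\le b\le1$. Let $D$ be the right side of the claimed inequality minus its left side.

**Case 1: $\lambda\ge\frac14$.** Here $h\ge\frac9{32}$ and $\|Y-G\|^2=1+b^2-2h-(a-t)^2$. Put
$$a'=a+\tfrac12(1-b^2)=1-\tfrac12\|g-c^*\|^2.$$
Then $a\le a'\le1$ and
$$D=2a'+2h-4t+(a-t)^2.$$
By (6), $\frac\pi3\le\frac{1+9\pi^2}{18}=\frac{1+4(1-b^2)}9$. So (7) gives $t\le\frac h9(1+8a')$.

If $a'\ge0$, then $t\le\frac h2(1+a')$, because $a'\le1$. Hence $D\ge2a'(1-h)\ge0$.

If $a'<0$, use $(a-t)^2\ge-\frac43(a-t)-\frac49\ge-\frac43(a'-t)-\frac49$. This gives
$$D\ge\tfrac23a'+2h-\tfrac83t-\tfrac49\ge\tfrac23(1-4\lambda)a'+\tfrac{46}{27}h-\tfrac49\ge\tfrac{23}{48}-\tfrac49>0.$$

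**Case 2: $\lambda<\frac14$.** Here $\|Z-G\|^2=(1-\lambda)^2(b^2-a^2)$. By (7),
$$4t+4E\le4\lambda a+\big(\tfrac43+\tfrac{17}4\big)h\pi=4\lambda a+\tfrac{201}{32}\lambda\pi\le4\lambda a+\tfrac{32}5\lambda\pi.$$
Thus $D\ge W(\lambda)$, where
$$W(x)=2+2a-4xa-(1-x)^2(b^2-a^2)-\tfrac{32}5x\pi.$$
The function $W$ is concave, so it suffices to check $x=0$ and $x=\frac14$. First, $W(0)=(1+a)^2+1-b^2\ge0$. Second, using $\pi\le1-\frac49b^2$ and $b^2\ge a^2$,
$$W(\tfrac14)\ge\tfrac25+a+\tfrac9{16}a^2+\big(\tfrac{32}{45}-\tfrac9{16}\big)b^2\ge\tfrac25+a+\tfrac{32}{45}a^2.$$
The last quadratic is positive, since its discriminant is $1-\frac{256}{225}<0$. □
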